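\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Stabilization of Globally Lipschitz Retarded Systems by
Sequential Predictors: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorems of Yu and Lin on the
stabilization, by sequential predictors, of nonlinear retarded systems
with known constant input/output delays. The hypotheses are unchanged.
The plant is globally Lipschitz continuous (GLC), and a GLC feedback
stabilizes it globally and exponentially when the input delay is absent.
For output feedback, a GLC global exponential observer exists when the
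output delay is absent. One integral identity and Gronwall's inequality
show that the prediction errors and the plant state all obey the same
contraction estimate, and one weighted maximum completes the argument.
No Lyapunov function or input-to-state stability (ISS) theorem is used.
The proof yields exponential stability, under a weaker condition on the
number of predictors. The same estimates give asymptotic stability for
plants that are GLC in the state uniformly in the input, provided that
the feedback gives ISS with respect to measurement errors and, for
output feedback, a Lipschitz asymptotic observer exists.
\end{abstract}

\section{Introduction}

Long delays in actuation and measurement can destabilize a feedback loop,
and the classical remedy is to feed back a prediction of the state. This
was done for linear systems in \cite{art82}, for forward complete
nonlinear systems in \cite{krs10}, and for nonlinear systems with both
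input and state delays in \cite{bl14}. The resulting controllers contain
integrals over the delay interval.

Sequential predictors avoid these integrals by dividing the delay into
$m$ short steps and assigning one copy of the plant to each step. The
chain structure goes back to the observer of \cite{gmp02}. The paper
\cite{bgb07} applied it to globally Lipschitz continuous (GLC) systems
with input delay, and \cite{mm17} treated time-varying nonlinear systems
by Lyapunov-Krasovskii functionals. In \cite{akl13}, a chain containing
integral terms was analyzed by small-gain estimates. The plants in these
works have no state delay. Reference 28 of \cite{yl26}, as described
there, handles state delays by direct solution estimates, for a different
chain that must start from zero initial conditions.

More recently, Yu and Lin \cite{yl26} considered GLC retarded systems with
arbitrary initial conditions. They assume exponential stabilizability
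without input delay and, for output feedback, an exponential observer
without output delay. Their main results \cite[Theorems 3.1 and 4.1]{yl26}
state that $m>(L+1)^2D$ predictors of gain $L+1$ make the closed loop
globally asymptotically stable (GAS). Here $L$ is a Lipschitz constant and
$D$ is the delay to be compensated. Their proof differentiates a quadratic
Lyapunov function for each link of the chain. It then calls on Halanay's
inequality \cite{hal66}, a Razumikhin theorem for input-to-state stability
(ISS) \cite{teel98}, the passage from exponential stability to ISS
\cite{ypd08}, and a cascade lemma applied recursively. The Lyapunov
calculations are carried out a second time for output feedback.

In this article, we prove both theorems using only Gronwall's inequality
and variation of constants. There are three steps.
\begin{enumerate}
\item Every predictor is shifted to the time of the plant and compared with
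the plant itself. All errors then satisfy one differential inequality,
for state and output feedback alike.
\item An integral identity bounds each error by a fraction of its own
recent maximum plus a multiple of the recent maximum of the preceding
error. By Gronwall's inequality, the plant state is one more link of the
same kind.
\item One weighted maximum over the whole chain gives exponential decay.
\end{enumerate}
Under the same hypotheses, the closed loop is thus globally exponentially
stable (GES). For the gain $L+1$, it suffices that
$m>(L+1)\max\{1,\sqrt{L+1/2}\}D$. The identity also bypasses an estimate
in \cite{yl26} from which a term is missing (Remark \ref{rk:gap}). The
paper \cite{yl26} states variants with gain $L+\varepsilon$ and
$m>(L+\varepsilon)^2D$ as well. We cover those gains with a different bound
on $m$, since the state feedback variant is false as stated
(Remark \ref{rk:eps}).

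Several ingredients have earlier sources. Contraction over a moving window
is the trajectory-based approach of Mazenc and Malisoff \cite{mm15}, and
Lemma \ref{lm:chain} is a chain version of their lemma. Exponentially
weighted maxima and the comparison of each predictor with the shifted
plant appear in \cite{akl13}. Substituting a delay equation into itself is
a standard device, familiar from the $3/2$ stability criteria
\cite{yorke70,ilt02} and from estimates such as those in \cite{bb20}. Our
contribution is the short proof that results from combining these ideas
with the identity (\ref{id}).

Section II contains the assumptions and two lemmas. Sections III and IV
prove the state and output feedback theorems. Section V, which the main
proof does not need, treats the ISS extension of \cite{yl26}. Section VI
gives an example and Section VII concludes.

{\it Notation:} The Euclidean norm is $\|\cdot\|$, and
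$\|v\|_I=\sup_{s\in I}\|v(s)\|$ for an interval $I$. The space
$\mathcal C=C([-\delta,0],\R^n)$ carries the supremum norm $\|\cdot\|_c$.
The segment $x_t\in\mathcal C$ is given by $x_t(\theta)=x(t+\theta)$, and
$z^i_t,e^i_t$ are the segments of $z_i,e_i$. The classes $\mathcal K$ and
$\mathcal{KL}$ have their usual meaning.

\section{Standing Assumptions and Key Lemmas}

The plant is the retarded system
\begin{align}
\dot x(t)&=f(x_t,u(t-d)),\label{plant}\\
y(t)&=h(x(t-\tau)),\label{out}
\end{align}
with known constant delays $\delta,d,\tau>0$. For state feedback, we
discard (\ref{out}) and put $\tau=0$. The maps
$f:\mathcal C\times\R^p\to\R^n$ and $h:\R^n\to\R^q$ vanish at the origin
and satisfy
\begin{align}
\|f(\phi,u)-f(\varphi,v)\|&\le L_f(\|\phi-\varphi\|_c+\|u-v\|),\label{Lf}\\
\|h(x)-h(z)\|&\le L_h\|x-z\|\label{Lh}
\end{align}
for all arguments, with $L_f,L_h>0$. The next two assumptions are those
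of \cite{yl26}.

\begin{assumption}\label{as:stab}
There are a map $\alpha:\R^n\to\R^p$ with $\alpha(0)=0$ and global
Lipschitz constant $L_\alpha$, and constants $a_1,a_2>0$, such that all
solutions of
\begin{equation}\label{nom}
\dot\xi(t)=f(\xi_t,\alpha(\xi(t)))
\end{equation}
satisfy $\|\xi(t)\|\le a_1\ee^{-a_2t}\|\xi_0\|_c$ for $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:obs}
There are a map $F:\mathcal C\times\R^p\times\R^q\to\R^n$ with
$F(0,0,0)=0$ and global Lipschitz constant $L_F>0$ (for the sum of the
three norms), and constants $\lambda_1,\lambda_2>0$, such that the
solutions of (\ref{plant}) and
\begin{equation}\label{obs}
\dot{\hat x}(t)=F(\hat x_t,u(t-d),h(x(t)))
\end{equation}
satisfy
$\|\hat x(t)-x(t)\|\le\lambda_1\ee^{-\lambda_2t}\|\hat x_0-x_0\|_c$
for $t\ge0$, whatever the input and the initial states.
\end{assumption}

The initial data of a closed loop are continuous functions on
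$[-\delta-d-\tau,0]$ for the plant and controller states, and a continuous
input on $[-d-\tau,0]$. (This input is zero in \cite{yl26}.) The feedback
acts for $t>0$. Let $R$ be the largest supremum norm of these data. The
closed loop is GAS if its solutions exist for all $t\ge0$ and the norms of
all its states are at most $\beta(R,t)$, for one $\beta\in\mathcal{KL}$. It
is GES if one can take $\beta(R,t)=CR\ee^{-\lambda t}$ with $\lambda>0$.
Throughout, $C$ denotes constants independent of the initial data.

The number of predictors will be expressed through
\begin{equation}\label{N}
N(L,k)=k\max\Big\{1,\sqrt{\tfrac{k+L}{2(k-L)}}\Big\},\qquad k>L>0.
\end{equation}
For $r>0$ and $\sigma=k^2r^2/2$, the inequality $rN(L,k)<1$ is equivalent to
\begin{equation}\label{small}
kr<1\quad\text{and}\quad \sigma+(1+\sigma)L/k<1.
\end{equation}
For the gain used in \cite{yl26},
\begin{equation}\label{compare}
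N(L,L+1)=(L+1)\max\big\{1,\sqrt{L+1/2}\big\}<(L+1)^2.
\end{equation}

The first lemma makes the approximation $e(s-r)\approx e(s)-r\dot e(s)$
precise.

\begin{lemma}\label{lm:link}
Let $k,r,S>0$, $kr<1$ and $\sigma=k^2r^2/2$. Let $e$ be an $\R^n$-valued
function, continuous on $[t-S-3r,t]$ and $C^1$ on $[t-S-2r,t]$. Suppose that
$\|e(s)\|\le M$ on the first interval and $\|\dot e(s)+ke(s-r)\|\le W$ on
the second. Then
\[
\|e(t)\|\le(\ee^{-kS}+\sigma)M+(1+\sigma)W/k.
\]
\end{lemma}

\begin{IEEEproof}
Put $w(s)=\dot e(s)+ke(s-r)$. For $s\in[t-S,t]$,
\begin{align*}
(1-kr)\dot e(s)&=(1-kr)[w(s)-ke(s-r)],\\
ke(s)&=ke(s-r)+k\!\int_{s-r}^s\![w(\theta)-ke(\theta-r)]\dd\theta.
\end{align*}
Adding these equations gives
\begin{align}
&(1-kr)\dot e(s)+ke(s)=(1-kr)w(s)+k\!\int_{s-r}^s\!w(\theta)\dd\theta\notag\\
&\hspace{2cm}+k^2\!\int_{s-r}^s\![e(s-r)-e(\theta-r)]\dd\theta.\label{id}
\end{align}
The first two terms on the right have total norm at most $W$. Since
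$\|\dot e\|\le kM+W$ on $[t-S-2r,t]$, the last integrand has norm at most
$(kM+W)(s-\theta)$. Hence the right side of (\ref{id}) is bounded by
$W+\sigma(kM+W)$. Variation of constants on $[t-S,t]$ yields
\[
\|e(t)\|\le\ee^{-kS/(1-kr)}M+\frac{W+\sigma(kM+W)}{k},
\]
which implies the claim.
\end{IEEEproof}

The second lemma handles an entire chain at once.

\begin{lemma}\label{lm:chain}
Let $0<\rho<1$ and $c,T>0$. Suppose that continuous functions
$v_0,\dots,v_J:[0,\infty)\to\R^n$ satisfy
\begin{equation}\label{window}
\|v_i(t)\|\le\rho\|v_i\|_{[t-T,t]}+c\|v_{i-1}\|_{[t-T,t]}
\end{equation}
for $t\ge T$ and $1\le i\le J$. Put $B=\max_j\|v_j\|_{[0,T]}$. There are
$K,\lambda_0>0$, depending only on $\rho,c,T,J$, such that
\[
\|v_i(t)\|\le K\ee^{-\lambda t}
\max\Big\{B,\ \max_{0\le s\le t}\ee^{\lambda s}\|v_0(s)\|\Big\}
\]
for all $i$, all $t\ge0$ and all $\lambda\in(0,\lambda_0]$.
\end{lemma}

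\begin{IEEEproof}
Choose $\eta\in(0,1)$ and $\lambda_0>0$ with
$\ee^{\lambda_0T}(\rho+c\eta)<1$. Let $M$ be the maximum of
$\eta^j\ee^{\lambda s}\|v_j(s)\|$ over $0\le j\le J$ and $0\le s\le t$. If it
is attained with $j\ge1$ and $s\ge T$, then (\ref{window}) gives
$M\le\ee^{\lambda T}(\rho+c\eta)M$, so $M=0$. Otherwise it is attained with
$j=0$ or $s<T$. In every case the claim holds with
$K=\eta^{-J}\ee^{\lambda_0T}$.
\end{IEEEproof}

\section{State Feedback via Sequential Predictors}

We first suppose that $x(t)$ is measured.

\begin{theorem}\label{th:state}
Let (\ref{Lf}) and Assumption \ref{as:stab} hold. Take $k>L_f$ and an integer
$m>N(L_f,k)d$, and put $r=d/m$ and $z_0=x$. Then the feedback
$u(t)=\alpha(z_m(t))$ with the predictors
\begin{equation}\label{pred}
\dot z_i(t)=f(z^i_t,u(t-d+ir))-k\big(z_i(t-r)-z_{i-1}(t)\big),
\end{equation}
$1\le i\le m$, makes the closed loop GES. In particular, by
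(\ref{compare}), this holds for $k=L_f+1$ and every integer
$m>(L_f+1)^2d$, which gives \cite[Theorem 3.1]{yl26}.
\end{theorem}

\begin{IEEEproof}
Write $L=L_f$. The right sides of the closed loop are GLC and vanish at
zero. Its solutions therefore exist for all time, and Gronwall's
inequality bounds them by $CR$ on each fixed bounded interval.

{\it Step 1: The errors.} Define
\[
e_i(t)=z_i(t-ir)-x(t),\qquad 0\le i\le m,
\]
so that $e_0=0$. For $t>d$ and $i\ge1$, evaluate (\ref{pred}) at $t-ir$ and
subtract (\ref{plant}). This gives
\begin{align}
\dot e_i(t)={}&f(x_t+e^i_t,u(t-d))-f(x_t,u(t-d))\notag\\
&-ke_i(t-r)+ke_{i-1}(t-r).\label{err}
\end{align}
Also, $u(t-d)=\alpha(x(t)+e_m(t))$. Thus, for $t>d$, the errors are $C^1$ and
\begin{gather}
\|\dot e_i(t)+ke_i(t-r)\|\le L\|e^i_t\|_c+k\|e_{i-1}(t-r)\|,\label{E}\\
\dot x(t)=f\big(x_t,\alpha(x(t)+e_m(t))\big).\label{P}
\end{gather}

{\it Step 2: The contraction estimates.} By (\ref{small}), there are $S>0$
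and $\rho<1$ with
\begin{equation}\label{rho}
\ee^{-kS}+\sigma+(1+\sigma)L/k\le\rho,\qquad a_1\ee^{-a_2S}\le\rho.
\end{equation}
Put $T=S+3r+\delta+d$ and let $t\ge T$. Since $1+\sigma<2$,
Lemma \ref{lm:link} and (\ref{E}) give, for $1\le i\le m$,
\begin{equation}\label{We}
\|e_i(t)\|\le\rho\|e_i\|_{[t-T,t]}+2\|e_{i-1}\|_{[t-T,t]}.
\end{equation}

For the plant, let $\xi$ solve (\ref{nom}) on $[t-S,t]$ with
$\xi_{t-S}=x_{t-S}$. Put $b=\|e_m\|_{[t-S,t]}$ and $\ell=L_f(1+L_\alpha)$.
By (\ref{P}), the function $G(s)=b+\|x-\xi\|_{[t-S,s]}$ satisfies
$G(s)\le b+\ell\int_{t-S}^sG(\theta)\dd\theta$, so $G(t)\le\ee^{\ell S}b$.
Assumption \ref{as:stab} gives $\|\xi(t)\|\le\rho\|x_{t-S}\|_c$. Hence
\begin{equation}\label{Wx}
\|x(t)\|\le\rho\|x\|_{[t-T,t]}+\ee^{\ell S}\|e_m\|_{[t-T,t]}.
\end{equation}

{\it Step 3: Decay.} By (\ref{We}) and (\ref{Wx}), Lemma \ref{lm:chain}
applies to the chain $e_0,e_1,\dots,e_m,x$, with $B\le CR$. Since $e_0=0$,
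every member is bounded by $CR\ee^{-\lambda t}$. The same is then true of
$z_i(t)=x(t+ir)+e_i(t+ir)$.
\end{IEEEproof}

\begin{remark}\label{rk:gap}
Inequality (33) of \cite{yl26} bounds $\|\dot e_1\|$ by $L_f+1$ times a
recent maximum of $\|e_1\|$. The error equation (28) there gives the factor
$2L_f+1$, because the difference of the two values of $f$ also contributes.
With this factor, the Halanay argument of \cite{yl26} needs
$m>(L_f+1)(2L_f+1)d$. Lemma \ref{lm:link} covers the whole stated range
$m>(L_f+1)^2d$ because its loss $\sigma$ is quadratic in $kr$.
\end{remark}

\begin{remark}\label{rk:eps}
The gain $k=2L_f$ needs only $m>\sqrt6\,L_fd$. For $k=L_f+\varepsilon$ with
$0<\varepsilon<1$, however, our bound cannot in general be replaced by
$m>(L_f+\varepsilon)^2d$, as stated in \cite[Theorem 3.4]{yl26}. Take the
scalar plant $f(\phi,u)=u/4$ with $\alpha(x)=-x$, $L_f=\varepsilon=1/4$,
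$d=\pi$ and $m=1>\pi/4$. For $s\le0$, let $x(s)=u(s)=0$ and
$z_1(s)=\cos(s/2)$. Then $e_1(t)=\sin(t/2)$ on $[0,\pi]$, and (\ref{err})
reads $\dot e_1(t)=-\frac12e_1(t-\pi)$ for $t>\pi$. Hence $e_1(t)=\sin(t/2)$
for all $t\ge0$, and the closed loop is not GAS.
\end{remark}

\section{Output Feedback via Sequential Predictors}

If only $y(t)$ is measured, an observer takes the place of $x$ at the head
of the chain. No new estimate is required.

\begin{theorem}\label{th:out}
Let (\ref{Lf}), (\ref{Lh}) and Assumptions \ref{as:stab} and \ref{as:obs}
hold, and put $L=L_F+L_FL_h$. Take $k>L$ and an integer
$m>N(L,k)(d+\tau)$, and put $r=(d+\tau)/m$. Then the feedback
$u(t)=\alpha(\hat z_m(t))$ with
\begin{equation}\label{opred}
\begin{aligned}
\dot{\hat z}_0(t)={}&F\big(\hat z^0_t,u(t-d-\tau),y(t)\big),\\
\dot{\hat z}_i(t)={}&F\big(\hat z^i_t,u(t-d-\tau+ir),h(\hat z_i(t))\big)\\
&-k\big(\hat z_i(t-r)-\hat z_{i-1}(t)\big),\quad 1\le i\le m,
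\end{aligned}
\end{equation}
makes the closed loop GES. In particular, this holds for $k=L+1$ and every
integer $m>(L+1)^2(d+\tau)$, which gives \cite[Theorem 4.1]{yl26}.
\end{theorem}

\begin{IEEEproof}
As before, solutions exist for all time and are bounded by $CR$ on each
fixed bounded interval. Put $g(\phi,u)=F(\phi,u,h(\phi(0)))$, which has
Lipschitz constant $L$ in $\phi$. Assumption \ref{as:obs} with
$\hat x_0=x_0$ gives $\hat x=x$. Hence the plant trajectory itself solves
$\dot x(t)=g(x_t,u(t-d))$. Define
\begin{equation}\label{oerr}
e_i(t)=\hat z_i(t+\tau-ir)-x(t),\qquad 0\le i\le m.
\end{equation}
The subtraction in Step 1 now gives (\ref{err}) with $g$ in place of $f$,
and again $u(t-d)=\alpha(x(t)+e_m(t))$. So (\ref{E}) and (\ref{P}) hold for
$t>d$, and Step 2 gives (\ref{We}) and (\ref{Wx}).

The function $\hat z_0(t+\tau)$ solves (\ref{obs}), so
$\|e_0(t)\|\le CR\ee^{-\lambda_2t}$. Lemma \ref{lm:chain} with
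$\lambda=\min\{\lambda_0,\lambda_2\}$ bounds $e_0,\dots,e_m,x$ by
$CR\ee^{-\lambda t}$. By (\ref{oerr}), such a bound also holds for every
$\hat z_i$.
\end{IEEEproof}

\section{Extensions to ISS Retarded Systems}

We now drop (\ref{Lf}), keep (\ref{Lh}), and adopt the weaker hypotheses of
\cite[Section V]{yl26}.

\begin{assumption}\label{as:lip}
The map $f$ is continuous, $f(0,0)=0$, and
$\|f(\phi,u)-f(\varphi,u)\|\le L_f\|\phi-\varphi\|_c$ for all
$\phi,\varphi,u$.
\end{assumption}

\begin{assumption}\label{as:iss}
There are a locally Lipschitz map $\alpha$ with $\alpha(0)=0$, and functions
$\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, such that every solution of
$\dot x(t)=f(x_t,\alpha(x(t)+\mu(t)))$ with continuous $\mu$ satisfies
\begin{equation}\label{iss}
\|x(t)\|\le\beta(\|x_0\|_c,t)+\gamma(\|\mu\|_{[0,t]}).
\end{equation}
\end{assumption}

\begin{assumption}\label{as:aobs}
There are a continuous map $F$ with $F(0,0,0)=0$ and
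\[
\|F(\phi,u,y)-F(\varphi,u,\bar y)\|\le L_F(\|\phi-\varphi\|_c+\|y-\bar y\|),
\]
and a function $\beta_0\in\mathcal{KL}$, such that all solutions of
(\ref{plant}) and (\ref{obs}) satisfy
$\|\hat x(t)-x(t)\|\le\beta_0(\|\hat x_0-x_0\|_c,t)$.
\end{assumption}

\begin{theorem}\label{th:iss}
Under Assumptions \ref{as:lip} and \ref{as:iss}, the controller of
Theorem \ref{th:state} makes the closed loop GAS. If (\ref{Lh}) and
Assumption \ref{as:aobs} also hold, so does the controller of
Theorem \ref{th:out}. The conditions on $k$ and $m$ are unchanged.
\end{theorem}

\begin{IEEEproof}
We treat output feedback. For state feedback, put $\tau=0$, $g=f$,
$\hat z_i=z_i$ and $e_0=0$. Below, $\kappa_1,\kappa_2,\kappa_3\in\mathcal K$
are independent of the solution.

{\it Existence.} The closed loop need not be GLC, so finite escape must be
excluded. Its right sides are continuous in the states and inputs and
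bounded on bounded sets. Solutions thus exist locally and can be continued
while they remain bounded \cite[Chapter 2]{hvl93}. Consider a maximal
solution on $[0,t^*)$.

With $u$ given before $t^*$, the equations for
$x,\hat z_0,\dots,\hat z_{m-1}$ can be solved in this order, each being GLC
in its own state. This defines $x$ before $t^*+d$ and $\hat z_i$ before
$t^*+d+\tau-ir$. Hence $x$ and the errors (\ref{oerr}) are defined on
$[-\delta-\tau,t^*+d)$. On $[-\delta-\tau,d]$ they involve no input other
than the initial one. Since $f(0,\cdot)$ and $F(0,\cdot,0)$ are continuous
and vanish at zero, Gronwall's inequality bounds them there by
$\kappa_1(R)$.

As in Section IV, (\ref{E}) and (\ref{P}) hold for $d<t<t^*+d$, and
$\|e_0(t)\|\le\beta_0(\kappa_1(R),t)$. The input does not occur in (\ref{E}).
If $t^*$ were finite, Gronwall's inequality would therefore bound
$e_1,\dots,e_m$ on $[d,t^*+d)$. Then (\ref{iss}), applied to (\ref{P}) from
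time $d$, would bound $x$, and (\ref{oerr}) would bound every $\hat z_i$.
This contradicts maximality, so $t^*=\infty$.

{\it Decay.} Inequality (\ref{We}) used only (\ref{E}) and the first
condition in (\ref{rho}), so it remains valid. The Gronwall bound above gives
$\|e_i\|_{[0,T]}\le\kappa_2(R)$. Apply Lemma \ref{lm:chain} to
$e_0,\dots,e_m$ and split the maximum over $s$ at $t/2$. This bounds each
$\|e_i(t)\|$ by the $\mathcal{KL}$ function
\begin{align*}
\beta_1(R,t)=K\big[&\ee^{-\lambda t}\kappa_2(R)
+\ee^{-\lambda t/2}\beta_0(\kappa_1(R),0)\\
&+\beta_0(\kappa_1(R),t/2)\big].
\end{align*}
We finish with the usual restart argument for cascades \cite{son89}, which
is also used in \cite{yl26}. Starting (\ref{iss}) at time $d$ gives
$\|x\|_{[-\delta,\infty)}\le\kappa_3(R)$. Starting it at $t/2\ge d$ then gives
\[
\|x(t)\|\le\beta(\kappa_3(R),t/2)+\gamma(\beta_1(R,t/2)).
\]
Thus $x$ has a $\mathcal{KL}$ bound, and by (\ref{oerr}) so does every
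$\hat z_i$.
\end{IEEEproof}

\section{Application to the Pendulum System}

With the parameters of \cite[Section VI]{yl26}, the delayed pendulum is
\begin{align*}
\dot x_1(t)&=x_2(t),\\
\dot x_2(t)&=0.98\sin x_1(t)-0.05x_2(t-\delta)+0.1u(t-d).
\end{align*}
As noted there, Assumption \ref{as:stab} holds with
$\alpha(x)=-25(x_1+x_2)$. The map $x\mapsto(x_2,0.98\sin x_1)$ has Lipschitz
constant $1$, so (\ref{Lf}) holds with $L_f=1.05$. For the gain $k=2.05$,
\cite[Theorem 3.1]{yl26} asks for $m>4.2025d$, whereas $m>2.56d$ suffices in
Theorem \ref{th:state}. The number of predictors that guarantees stability
falls from $9$ to $6$ when $d=2$, and from $17$ to $11$ when $d=4$.

\section{Conclusion}

We have given an elementary proof of the main state and output feedback
theorems of \cite{yl26}. After a time shift, the prediction errors and the
plant form a single chain of contraction estimates, which one weighted
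maximum controls. Under the original GLC, exponential stabilizability and
observer hypotheses, this gives exponential stability with a weaker
condition on $m$. Under the ISS hypotheses of Section V, the same two
lemmas give asymptotic stability.

\begin{thebibliography}{99}

\bibitem{akl13}
T. Ahmed-Ali, I. Karafyllis, and F. Lamnabhi-Lagarrigue, ``Global exponential
sampled-data observers for nonlinear systems with delayed measurements,''
{\it Syst. Control Lett.}, vol. 62, pp. 539--549, 2013; arXiv:1207.1061.

\bibitem{art82}
Z. Artstein, ``Linear systems with delayed controls: A reduction,''
{\it IEEE Trans. Autom. Control}, vol. 27, pp. 869--879, 1982.

\bibitem{bl14}
N. Bekiaris-Liberis, ``Simultaneous compensation of input and state delays
for nonlinear systems,'' {\it Syst. Control Lett.}, vol. 73, pp. 96--102, 2014.

\bibitem{bb20}
L. Berezansky and E. Braverman, ``Solution estimates for linear differential
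equations with delay,'' arXiv:2002.01503, 2020.

\bibitem{bgb07}
G. Besan\c{c}on, D. Georges, and Z. Benayache, ``Asymptotic state prediction
for continuous-time systems with delayed input and application to control,''
in {\it Proc. European Control Conf.}, 2007.

\bibitem{gmp02}
A. Germani, C. Manes, and P. Pepe, ``A new approach to state observation of
nonlinear systems with delayed output,'' {\it IEEE Trans. Autom. Control},
vol. 47, pp. 96--101, 2002.

\bibitem{hal66}
A. Halanay, {\it Differential Equations: Stability, Oscillations, Time Lags}.
Academic Press, 1966.

\bibitem{hvl93}
J. K. Hale and S. M. Verduyn Lunel, {\it Introduction to Functional
Differential Equations}. Springer, 1993.

\bibitem{ilt02}
A. Ivanov, E. Liz, and S. Trofimchuk, ``Halanay inequality, Yorke 3/2
stability criterion, and differential equations with maxima,''
{\it Tohoku Math. J.}, vol. 54, pp. 277--295, 2002.

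\bibitem{krs10}
M. Krstic, ``Input delay compensation for forward complete and
strict-feedforward nonlinear systems,'' {\it IEEE Trans. Autom. Control},
vol. 55, pp. 287--303, 2010.

\bibitem{mm15}
F. Mazenc and M. Malisoff, ``Trajectory based approach for the stability
analysis of nonlinear systems with time delays,''
{\it IEEE Trans. Autom. Control}, vol. 60, pp. 1716--1721, 2015.

\bibitem{mm17}
F. Mazenc and M. Malisoff, ``Stabilization of nonlinear time-varying systems
through a new prediction based approach,'' {\it IEEE Trans. Autom. Control},
vol. 62, pp. 2908--2915, 2017.

\bibitem{son89}
E. D. Sontag, ``Smooth stabilization implies coprime factorization,''
{\it IEEE Trans. Autom. Control}, vol. 34, pp. 435--443, 1989.

\bibitem{teel98}
A. R. Teel, ``Connections between Razumikhin-type theorems and the ISS
nonlinear small gain theorem,'' {\it IEEE Trans. Autom. Control}, vol. 43,
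pp. 960--964, 1998.

\bibitem{ypd08}
N. Yeganefar, P. Pepe, and M. Dambrine, ``Input-to-state stability of
time-delay systems: A link with exponential stability,''
{\it IEEE Trans. Autom. Control}, vol. 53, pp. 1526--1531, 2008.

\bibitem{yorke70}
J. A. Yorke, ``Asymptotic stability for one dimensional differential-delay
equations,'' {\it J. Differential Equations}, vol. 7, pp. 189--202, 1970.

\bibitem{yl26}
X. Yu and W. Lin, ``Compensation of input/output delays for retarded systems
by sequential predictors: A Lyapunov-Halanay method,'' arXiv:2603.12439, 2026.

\end{thebibliography}

\end{document}
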